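# Maximin prices and barriers to learning with many demand curves

Claude

*Autonomous unpublished manuscript*

A Bayesian seller with discount factor $\delta$ faces one of finitely many demand curves and observes only whether each customer buys. The curves need not have a point in common. Suppose that, over the relevant prices, revenues are strongly concave and no two curves meet twice, and that explicit bounds on the value and speed of learning hold. Then from every prior with full support there is a positive probability that the optimal price converges to the maximin price and beliefs converge to a least favorable prior. Learning is then incomplete unless some curve is lowest at its own monopoly price. For nearby lines whose slopes differ by order $\Delta$ and whose heights at the monopoly prices differ by order $\Delta^2$, the bounds hold when $1-\delta$ exceeds a constant times $\Delta^3$, and this exponent is sharp. Finally, for every $\delta<1$ and every $n\ge3$ there is an open set of families of $n$ lines and of priors for which one of the lines, when true, is almost surely never learned.

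## 1. Introduction

A seller learns about demand only at the prices he charges, and it can be optimal to let the flow of information dry up. Rothschild (1974) showed this for finitely many prices. McLennan (1984) showed it for a continuum of prices and two linear demand curves. His theorem gives conditions under which the price where the lines cross is optimal at a certain critical prior, and under which the posterior never passes from one side of that prior to the other. Because of this barrier, learning is incomplete with positive probability from every nondegenerate prior. He left open what happens with three or more curves, apart from one special configuration treated in McLennan (1982).

The difficulty is that three lines generally have no common point, so every price is informative about something. The nondegenerate beliefs at which learning stops are then isolated points on the edges of the simplex, and they do not separate it. It is not clear why the posterior should ever come near them, or whether any barrier remains.

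Easley and Kiefer (1988) and Aghion et al. (1991) describe the possible limits of beliefs in general experimentation problems. Keller and Rady (1999) study two linear curves in continuous time, and Harrison et al. (2012) study myopic pricing with two general curves. The closest work is Loertscher and McLennan (2012). They allow several parameters and vector actions, and obtain incomplete learning with positive probability, but they assume an action that is uninformative about all the parameters at once. Kaji et al. (2026) prove that, under regularity conditions, optimal learning almost surely fails in a Gaussian regression at every discount factor. Their result concerns a Gaussian prior on a continuum of curves, where no single price identifies the truth. In a finite family almost every price does.

This note extends McLennan's theorem to any finite number of curves, linear or not, with no uninformative price. Theorem 1 assumes concave revenues, single crossing, and explicit inequalities limiting the value and speed of learning. It shows that a run of customers who do not buy carries the seller from *any* full-support prior toward the maximin price, where he is trapped with positive probability. It also bounds the leakage through McLennan's barrier in terms of the probability of the additional curves.

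The inequalities hold for impatient sellers under a version of McLennan's slope condition. They hold at any discount factor if purchases are rare enough or the curves are close enough lines. For two lines whose slopes differ by a small $\Delta$, McLennan's hypothesis requires $1-\delta$ to be at least of order $\Delta^{4/3}$. Here order $\Delta^3$ suffices, and it is the true order of the threshold. Apart from this, the inequalities are not claimed to be necessary.

Theorem 2 shows that an impassable barrier does not depend on any coincidence among the curves. For each discount factor and each $n\ge3$ there is an open set of families of $n$ lines, and an open set of priors, for which the barrier is crossed on no history. McLennan's formula for the probability of incomplete learning then holds exactly.

Several tools are borrowed. Measuring curvature against a reference function such as entropy comes from convex optimization [Bauschke et al. (2017)]. Relative entropy is the usual potential for multiplicative updating in zero-sum games [Freund and Schapire (1999)]. Local stability of confounding beliefs is studied by Smith and Sørensen (2000) and by Loertscher and McLennan (2012). The martingale calculation that ends section 2 follows McLennan (1984).

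## 2. The model and the results

There are $n\ge2$ possible demand curves $D_i:\mathbb R_+\to[0,1]$, each giving the probability of a purchase as a function of price. They are continuous and vanish at all sufficiently high prices. Costs are zero, so expected profit under $D_i$ is $R_i(y)=yD_i(y)$. It is assumed throughout that there are an interval $Y=[y_0,y_1]$, with $y_0>0$, and a number $m>0$ such that:

**(A1)** On $Y$ each $D_i$ is twice continuously differentiable with values in $(0,1)$, and $R_i''\le-2m$.

**(A2)** Each $R_i$ is nondecreasing to the left, and nonincreasing to the right, of a monopoly price $z_i$ in the interior of $Y$.

**(A3)** Any two of the curves agree at no more than one point of $Y$.

A *line* will mean a decreasing affine function truncated to $[0,1]$. Distinct lines satisfy (A1)–(A3) if their monopoly prices are interior to an interval on which they all take values in $(0,1)$. McLennan's model consists of two such lines through a point $(a,b)$, with slopes $-m_1$ and $-m_2$, where $m_1<b/a<m_2$.

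A belief is a probability vector $p$. For $f\in\mathbb R^n$, let $E_pf$, $\operatorname{Var}_pf$ and $\operatorname{sd}_pf$ be its mean, variance and standard deviation under $p$. It will be used repeatedly that a standard deviation is at most half the range. Put
$$P(p,y)=E_pD(y),\qquad \pi(p,y)=yP(p,y).$$
The function $\pi(p,\cdot)$ has a unique maximizer $z(p)$, which lies in $Z=[\min_i z_i,\max_i z_i]$. Writing $P$ for $P(p,y)$, the posteriors after a sale and after no sale are
$$q^S_i=\frac{p_iD_i(y)}{P},\qquad q^N_i=\frac{p_i(1-D_i(y))}{1-P}.$$
The seller may charge any price in $\mathbb R_+$ and discounts by $\delta\in(0,1)$. His value function is the bounded solution of
$$V(p)=\max_{y\ge0}\big\{\pi(p,y)+\delta\,[PV(q^S)+(1-P)V(q^N)]\big\}.$$

Some constants are needed. Let
$$d(y)=\max_{i,j}|D_i(y)-D_j(y)|,\qquad \bar d=\max_{y\ge0}d(y),\qquad \rho(y)=\max_{i,j}|R_i'(y)-R_j'(y)|.$$
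Taking extrema over all indices and all $y\in Y$, let
$$M_1=\max|D_i'|,\quad M_2=\max|D_i''|,\quad \omega=\max|D_i'-D_j'|,\quad \tau=\min D_i(1-D_j).$$
Let $r$ be the distance from $Z$ to the endpoints of $Y$. The next assumption limits the value of information. The Proposition below gives circumstances in which it holds.

**(A4)** There is $L>0$ such that, with
$$\Lambda=\delta L/\tau,\qquad \kappa=2m-\Lambda\big[(\omega+M_1\bar d/\tau)^2+M_2\bar d\,\big],$$
one has $\kappa>0$, $\ \delta L\bar d<\min\{mr^2,\tau y_0/2\}$, and
$$\big(\rho(y)+2\Lambda M_1d(y)\big)^2\le4(1-\delta)\kappa L \tag{1}$$
for every $y\in Y$ satisfying $4m\operatorname{dist}(y,Z)\le\Lambda M_1d(y)$.

The number $L$ turns out to bound the value of an observation per unit of Shannon information, and $\kappa$ measures the concavity left in the seller's problem once that value is counted. The first lemma collects what is needed about optimal prices. Its proof is in the appendix.

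**Lemma 1.** *Assume (A4). At each belief $p$ there is a unique optimal price $x=x(p)$. It lies in the interior of $Y$ and is continuous in $p$. For all $y\in Y$:*

(i) $\ |\pi_y(p,x)|\le\Lambda M_1\operatorname{sd}_pD(x)$;

(ii) $\ \kappa(x-y)^2\le(x-y)\,\pi_y(p,y)+\Lambda M_1|x-y|\operatorname{sd}_pD(y)$;

(iii) $\ \pi(p,x)-\pi(p,y)\ge\frac\kappa2(x-y)^2-\Lambda\operatorname{Var}_pD(x)$.

Let $p^0=p,p^1,p^2,\dots$ be the beliefs generated by optimal behavior. Unless a true curve is specified, probabilities are computed under the prior. The beliefs form a bounded martingale, so they converge almost surely to a limit $p^\infty$. Learning is *incomplete* if $p^\infty$ is not a point mass.

Call a belief $p$ *critical* if all the curves in its support agree at $z(p)$. The next lemma is a version of the standard description of limit beliefs [Easley and Kiefer (1988)].

**Lemma 2.** *Assume (A4). Then $x(p)=z(p)$ at every critical belief, and $p^\infty$ is almost surely critical.*

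*Proof.* The first assertion is Lemma 1(ii) with $y=z(p)$. For the second, either outcome in period $t$ gives
$$|p_i^{t+1}-p_i^t|\ge p_i^t\,\big|D_i(x(p^t))-P(p^t,x(p^t))\big|.$$
Passing to the limit shows that the curves in the support of $p^\infty$ agree at $x(p^\infty)$. Lemma 1(i) then gives $x(p^\infty)=z(p^\infty)$. ∎

A *critical point* is a pair $(a,b)$ consisting of the price $a=z(p)$ and the purchase probability $b=P(p,a)$ at some critical belief $p$. Given a critical point, put $I=\{i:D_i(a)=b\}$ and $c_i=R_i'(a)$, and define
$$X(p)=\sum_{i\in I}p_ic_i,\qquad h(p)=\sum_{k\notin I}\sqrt{p_k},\qquad T=\{p:X(p)=h(p)=0\}.$$
The set $T$ consists of the critical beliefs that give rise to $(a,b)$. In McLennan's model its only element is the critical prior, and the sign of $X$ tells on which side of that prior a belief lies.

Taking extrema over $i,j\in I$ and $y\in Y$, let $\omega_I=\max|D_i'-D_j'|$ and $\sigma_I=\min(1-D_i)$. The condition
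$$\max\{a,\,y_1/2\}\,\omega_I^2<4\sigma_I\kappa \tag{2}$$
will keep a single observation from carrying the belief too far.

The most important critical point is the *maximin point*, where $a$ maximizes $\min_iR_i$ and $b=\min_iD_i(a)$. By (A1) and (A2) this price is unique and lies in $Z$. The numbers $c_i$, $i\in I$, cannot be all positive or all negative, since a small change of price would then raise the minimum. So $T$ is nonempty and the point is critical. Since $\pi(p,z(p))\ge\pi(p,a)\ge ab$, with equality throughout exactly on $T$, the elements of $T$ are the least favorable priors.

This set contains a point mass exactly when some curve is weakly lowest at its own monopoly price. Equivalently, it contains none exactly when
$$\max_y\min_iR_i(y)<\min_i\max_yR_i(y). \tag{3}$$
For two lines through $(a,b)$, condition (3) is McLennan's assumption $m_1<b/a<m_2$.

**Lemma 3.** *Assume (A4), and let $(a,b)$ be a critical point satisfying (2). Put $\bar c=1+\max_{i\in I}|c_i|$. There is $C_0>0$ such that, for*
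$$U(p)=\min\{\bar c,\ |X(p)|+C_0h(p)\},$$
*the process $U(p^t)$ is a supermartingale from every prior. Moreover, if $h(p)=0$ and $x(p)$ is charged, then $X(q^S)$ and $X(q^N)$ have the same sign as $X(p)$.*

*Proof.* Write $x=x(p)$ and $v=x-a$. The difference $\pi_y(p,a)-X$ is bounded by a constant times $h$, and $\operatorname{sd}_pD(a)\le h$. Lemma 1(ii) therefore gives $\kappa v^2\le vX+C_1|v|h$ for a constant $C_1$. Consequently
$$\kappa|v|\le|X|+C_1h,\qquad\text{and}\qquad vX\ge0\ \text{ if }\ |X|>C_1h. \tag{4}$$

Suppose first that $h<h_1$, where $h_1<1$ will be chosen below. Then $p(I)>0$. Let $\tilde P$ be the mean of $D(x)$ under $p$ conditioned on $I$, and set
$$\Gamma=\sum_{i\in I}p_ic_i\big(D_i(x)-\tilde P\big)=\frac1{2p(I)}\sum_{i,j\in I}p_ip_j(c_i-c_j)\big(D_i(x)-D_j(x)\big).$$
Bayes' rule gives
$$PX(q^S)=\tilde PX+\Gamma,\qquad (1-P)X(q^N)=(1-\tilde P)X-\Gamma. \tag{5}$$

For $i,j\in I$ one has $c_i-c_j=a(D_i'(a)-D_j'(a))$, and by (A3) the two curves meet in $Y$ only at $a$. Hence $v\Gamma\ge0$. Also, $\Gamma$ is $p(I)$ times the covariance of two variables whose ranges are at most $a\omega_I$ and $\omega_I|v|$. Thus
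$$|\Gamma|\le\theta\sigma_I\kappa|v|,\qquad\text{where }\ \theta=\frac{a\omega_I^2}{4\sigma_I\kappa}<1. \tag{6}$$
Finally, if $q$ denotes the random posterior, then
$$\mathbb E\sqrt{q_k}=\sqrt{p_k}\Big(\sqrt{PD_k(x)}+\sqrt{(1-P)(1-D_k(x))}\Big)\le\sqrt{p_k}\Big(1-\tfrac12\big(D_k(x)-P\big)^2\Big), \tag{7}$$
by the usual inequality between Hellinger affinity and total variation. There are now two cases.

*Case 1: $(1-\theta)|X|>C_1h$.* Take $X>0$, the other sign being symmetric. By (4), $v\ge0$, so $\Gamma\ge0$ and $X(q^S)>0$. By (4)–(6),
$$(1-P)X(q^N)\ge\sigma_I\big[X-\theta(X+C_1h)\big]>0.$$
The sign of $X$ is preserved, so $\mathbb E|X(q)|=|X|$. By (7), $\mathbb Eh(q)\le h$.

*Case 2: $(1-\theta)|X|\le C_1h$.* By (4), $|v|$ is at most a constant times $h$. Then (5) and (6) give $\mathbb E|X(q)|\le|X|+C_2h$ for a constant $C_2$. If $h_1$ is small, $x$ is close to $a$ and $P$ is close to $b$. Since $D_k(a)\ne b$ for $k\notin I$, (7) gives $\mathbb Eh(q)\le(1-\gamma)h$ for a constant $\gamma>0$.

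Choose $C_0\ge\max\{C_2/\gamma,\ \bar c/h_1\}$. When $h<h_1$, the two cases show that $|X|+C_0h$ does not increase in expectation, so neither does $U$. When $h\ge h_1$, $U$ already has its largest value.

If $h=0$ and $X\ne0$, Case 1 applies. If $h=X=0$, then $v=0$ and the belief does not move. This proves the last assertion. ∎

Part (i) of the theorem below contains McLennan's two conclusions. Part (ii) says how they are affected by curves that miss the critical point. Part (iii) is the global result.

**Theorem 1.** *Assume (A1)–(A4), and let $(a,b)$ be a critical point satisfying (2). There is a constant $C$ such that the following hold for every prior $p$.*

(i) *If $p\in T$, then $x(p)=a$. If $h(p)=0$, then $X(p^t)$ has the sign of $X(p)$ in every period and on every history.*

(ii) *If $X(p)\le0$, then $\mathbb E\max\{X(p^\infty),0\}\le Ch(p)$, and symmetrically if $X(p)\ge0$. Furthermore,*
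$$\Pr(p^\infty\in T)\ge1-C\big(|X(p)|+h(p)\big).$$

(iii) *If $(a,b)$ is the maximin point, then for every $p^*\in T$,*
$$\Pr(p^\infty\in T)\ \ge\ \frac12\prod_{i:\,p_i^*>0}\Big(\frac{p_i}{p_i^*}\Big)^{Cp_i^*}.$$
*If (3) also holds, then from every prior with full support there is a positive probability that prices converge to $a$ and learning is incomplete.*

*Proof.* Part (i) follows from Lemmas 2 and 3.

For (ii), $X(p^t)$ is a bounded martingale and $|X|\le U$. Hence
$$\mathbb EX(p^\infty)=X(p),\qquad \mathbb E|X(p^\infty)|\le U(p)\le|X(p)|+C_0h(p).$$
Adding or subtracting these gives the first assertion.

Next, there is $\zeta\in(0,1)$ such that every critical belief $p'$ with $U(p')\le\zeta$ lies in $T$. Indeed, for small $\zeta$ the support of $p'$ meets $I$, and by (4) the price $z(p')=x(p')$ is close to $a$. At such prices every curve outside $I$ differs from every curve in $I$, so the support is contained in $I$. If it contains two curves, (A3) gives $z(p')=a$, so $X(p')=0$. If it is a single curve $i$, then $|c_i|\le\zeta$, which for small $\zeta$ forces $c_i=0$. Lemma 2 and Markov's inequality now give
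$$\Pr(p^\infty\notin T)\le\Pr\big(U(p^\infty)>\zeta\big)\le U(p)/\zeta, \tag{8}$$
which completes (ii).

For (iii), it may be assumed that $p_i>0$ whenever $p_i^*>0$. The idea is that the relative entropy
$$\Psi(p)=\sum_{i:\,p_i^*>0}p_i^*\log(p_i^*/p_i)\ge0$$
falls whenever a customer does not buy, unless the belief is already in $T$. Write
$$x=x(p),\quad v=x-a,\quad P=P(p,x),\quad P^*=P(p^*,x),\quad e=P(p,a)-b.$$

Because $b$ is the lowest purchase probability at $a$, the numbers $D_i(a)-b$ lie in $[0,\bar d]$. So $e\ge0$ and $\operatorname{Var}_pD(a)\le\bar de$. The range of $D(x)-D(a)$ is at most $\omega|v|$, whence
$$\operatorname{Var}_pD(x)\le2\bar de+\tfrac12\omega^2v^2.$$
Also $\pi(p,a)=ab+ae$, while (A1) gives $\pi(p^*,x)\le ab-mv^2$. Lemma 1(iii) with $y=a$ therefore implies
$$\begin{aligned}x(P-P^*)&=\pi(p,x)-\pi(p^*,x)\\&\ge(a-2\Lambda\bar d)e+\big(m+\tfrac12\kappa-\tfrac12\Lambda\omega^2\big)v^2\\&\ge(a-2\Lambda\bar d)e+\kappa v^2.\end{aligned} \tag{9}$$
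The last step uses $2m-\kappa\ge\Lambda\omega^2$. By (A4), $2\Lambda\bar d<y_0<a$.

Put $w_i=(1-D_i(x))/(1-P^*)$. Then $E_{p^*}w=1$, and $\min\{w_i,1\}\ge\sigma_I/(1-P^*)$ for $i\in I$. The elementary inequalities
$$u-1-\frac{(u-1)^2}{2\min\{u,1\}}\le\log u\le u-1$$
yield
$$\Psi(q^N)-\Psi(p)=\log\frac{1-P}{1-P^*}-E_{p^*}\log w\le-\frac1{1-P^*}\Big[P-P^*-\frac{\operatorname{Var}_{p^*}D(x)}{2\sigma_I}\Big].$$
The curves in $I$ agree at $a$, so $\operatorname{Var}_{p^*}D(x)\le\omega_I^2v^2/4$. By (2), $\omega_I^2/(8\sigma_I)<\kappa/y_1$. Together with (9) and $x\le y_1$, this gives a constant $\gamma_1>0$ such that
$$\Psi(q^N)-\Psi(p)\le-\gamma_1(e+v^2). \tag{10}$$

The function $e+v^2$ is continuous in $p$ and vanishes only on $T$. Indeed, $e=0$ forces $h=0$, and then $v=0$ forces $X=0$ by Lemma 1(i). So there is $\gamma_2>0$ such that the right side of (10) is at most $-\gamma_2$ on the compact set $\{U\ge\zeta/2\}$.

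Since $\Psi\ge0$, some run of at most $\Psi(p)/\gamma_2$ periods without a sale leads to a belief with $U<\zeta/2$. Each such period has probability at least $\tau$. From the belief reached, (8) gives convergence to $T$ with probability at least $1/2$. Thus
$$\Pr(p^\infty\in T)\ge\tfrac12\,\tau^{\Psi(p)/\gamma_2},$$
which is the stated bound. On this event prices converge to $x(p^\infty)=a$, and under (3) the limit is not a point mass. ∎

McLennan states his barrier in the slightly stronger form $|X(q)-X(p)|\le|X(p)|$. When $h=0$, this too follows from (4)–(6), provided (2) holds with $\sigma_I$ replaced by the minimum of $\min\{D_i,1-D_i\}$ over $i\in I$ and $y\in Y$.

The next result gives circumstances in which the hypotheses hold. Parts (a)–(c) extend the three cases considered by McLennan, and part (d) shows that the exponent in (b) cannot be raised.

**Proposition.** (a) *Fix curves satisfying (A1)–(A3) and a critical point with $\max\{a,y_1/2\}\omega_I^2<8m\sigma_I$. Then (A4) and (2) hold for all sufficiently small $\delta$.*

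(b) *Fix $a_0>0$ and $b_0\in(0,1)$. There are $c,\Delta_0>0$, independent of $n$, with the following property. Consider distinct lines with slopes $-m_i$ such that*
$$|m_i-b_0/a_0|\le\Delta\le\Delta_0,\qquad|D_i(a_0)-b_0|\le\Delta^2.$$
*If $\delta\Delta^3\le c(1-\delta)$, then (A1)–(A4) hold, and (2) holds at every critical point.*

(c) *Fix any $\delta\in(0,1)$ and any curves satisfying (A1)–(A3). For all sufficiently small $\eta>0$, the curves $\eta D_i$ satisfy (A4), and (2) holds at every critical point.*

(d) *In McLennan's model, let $\Delta=m_2-m_1$ and let $p^*$ be the critical prior. If*
$$\frac{\delta\Delta^3}{1-\delta}>\frac{4m_1m_2}{a\,p_1^*(p_2^*)^2},$$
*then $a$ is not optimal at $p^*$, and optimal behavior never makes beliefs converge to $p^*$.*

*Proof.* (a) Fix $L$ with $8mL>\max_Y\rho^2$. As $\delta\to0$, one has $\Lambda\to0$ and $\kappa\to2m$, and all the required inequalities hold strictly in the limit.

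(b) Fix a short interval $Y$ centered at $a_0$ on which $b_0-(b_0/a_0)(y-a_0)$ lies in $(0,1)$, and put $m=b_0/(2a_0)$. For small $\Delta$, (A1)–(A3) hold, $M_2=0$, $M_1$ is bounded, and $\tau$, $r$ and $\sigma_I$ are bounded away from zero. All the lines vanish beyond $3a_0$. With constants depending only on $a_0$ and $b_0$,
$$d(y)\le2\Delta(\Delta+|y-a_0|),\qquad \rho(y)=O(\Delta+|y-a_0|),$$
and $\bar d$, $\omega$ and $z_i-a_0$ are $O(\Delta)$.

Take $L=\varepsilon/(\delta\Delta)$. Then
$$\delta L\bar d=O(\varepsilon),\qquad \kappa=2m-O(\varepsilon\Delta),\qquad \Lambda M_1d(y)=O(\varepsilon)(\Delta+|y-a_0|).$$
Fix $\varepsilon$ small. Then $\kappa\ge m$, the bound on $\delta L\bar d$ holds, and the prices at which (1) is required satisfy $|y-a_0|=O(\Delta)$. At those prices the left side of (1) is $O(\Delta^2)$, while the right side is at least $4m\varepsilon(1-\delta)/(\delta\Delta)$. So (1) holds if $c$ is small. Finally, (2) holds because $\omega_I=O(\Delta)$.

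(c) Scaling multiplies $m$, $M_1$, $M_2$, $\omega$, $d$ and $\rho$ by $\eta$, and multiplies $\tau$ by at least $\eta$. It leaves $r$ unchanged and makes $\sigma_I\ge1-\eta$. In terms of the unscaled constants, take $L=\eta L_0$ with $8(1-\delta)mL_0>\max_Y\rho^2$.

Then $\Lambda$ is bounded and $\kappa=2m\eta-O(\eta^2)$. The quantity $\delta L\bar d$ is $O(\eta^2)$, while its required bound is of order $\eta$. After division by $\eta^2$, (1) holds strictly in the limit. The two sides of (2) are $O(\eta^2)$ and of order $\eta$, respectively.

(d) At $p^*$, charge $a+b/m_2$ once. At this price $D_2=0$ and $D_1=b\Delta/m_2$, so a sale reveals $D_1$. Thereafter charge $z_1$ if there was a sale and $a$ otherwise. Since $b-am_1=ap_2^*\Delta$, one has $R_1(z_1)-ab=(ap_2^*\Delta)^2/(4m_1)$. The gain over charging $a$ forever is thus at least
$$-ab+\frac{\delta}{1-\delta}\cdot\frac{p_1^*b\Delta}{m_2}\cdot\frac{(ap_2^*\Delta)^2}{4m_1}>0.$$
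Hence $V(p^*)>ab/(1-\delta)$, and no uninformative price is optimal at $p^*$.

If beliefs converged to $p^*$, a limit point of the prices would be optimal at $p^*$ by continuity. It would also be uninformative, by the inequality in the proof of Lemma 2. (Prices at which both curves vanish are equivalent, so the prices may be taken to be bounded.) This is a contradiction. ∎

To compare these cases with McLennan's, let $H$, $J$, $K$ and $s$ have, in this paragraph only, their meanings in his theorem. His condition for small $\delta$ is $HJ<1$, which implies the hypothesis of (a). His equation for $s$ implies, with $j=J(2\delta/m_1)^{1/2}$, that
$$1-\delta\ge Ks^2+j/s\ge(Kj^2)^{1/3}.$$
Since $K\ge a^2\Delta^2/(4m_1)$ and $J\ge\Delta/2$, his hypothesis forces $1-\delta$ to be at least of order $\Delta^{4/3}$. Parts (b) and (d) show that, for a fixed critical prior, the correct order is $\Delta^3$.

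Theorem 1(ii) allows some leakage through the barrier when there are curves that miss the critical point. The next theorem shows that there may be none, even if those curves have nearly all the prior probability.

Let $n\ge3$ and $a>0$. Take $b_1=b_2=b\in(0,1)$, distinct numbers $b_3,\dots,b_n\in(b,1)$, and numbers $u_1>0$ and $u_2,\dots,u_n<0$. Let $u_-$ and $u_+$ be the least and greatest of $|u_2|,\dots,|u_n|$. Suppose that
$$\frac{u_+}{u_-}<\frac{(1-b)\log\frac{1-b}{1-b_k}}{b\log\frac{b_k}{b}},\qquad k=3,\dots,n. \tag{11}$$
The numerator on the right exceeds $b_k-b$ and the denominator is less than $b_k-b$, so (11) defines a nonempty open set of parameters. For small $s>0$, let $D_i$ be the line through $(a,b_i)$ with monopoly price $a+su_i$. Its slope is $-m_i$, where $m_i=b_i/(a+2su_i)$. The maximin point is $(a,b)$, with $I=\{1,2\}$ and $c_i=2m_isu_i$, and $T$ has a single element $p^*$.

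**Theorem 2.** *Fix $\delta\in(0,1)$ and parameters satisfying (11). There are $\gamma,s_0>0$ such that, for $0<s<s_0$, Theorem 1 applies at $(a,b)$, and from every prior with*
$$p_2\ge s,\qquad 0<p_1\le\gamma p_2,$$
*one has $X(p^t)<0$ in every period and on every history. If $D_1$ is the true curve, then from such a prior beliefs converge to $p^*$, and prices converge to $a\ne z_1$, with probability one.*

*The numbers $\gamma$ and $s_0$ can be chosen locally uniformly in the parameters. These conclusions therefore hold on a nonempty open subset of the $2n$-dimensional space of families of $n$ lines.*

*Proof.* All estimates below are locally uniform in the parameters. Fix a short interval $Y$ around $a$ on which all the lines take values in $(0,1)$ for small $s$, and take $L=L_0s^2$. Then $\Lambda=O(s^2)$, and the prices at which (1) is required are within $O(s^2)$ of $Z$. Since $R_i'(y)=2m_i(z_i-y)$, for small $s$ the left side of (1) is at most $s^2$ times a constant independent of $L_0$. So (A4) holds if $L_0$ is fixed large and $s$ is small. Condition (2) holds because $\omega_I=m_2-m_1$ is of order $s$. Lemma 1(i) gives
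$$|x(p)-z(p)|=O(s^2)\operatorname{sd}_pD(x(p)),\qquad z(p)=a+s\,\frac{\sum_ip_im_iu_i}{\sum_ip_im_i}. \tag{12}$$

The proof constructs a set of beliefs with $X<0$ that the posterior cannot leave. By (11) there are positive numbers $\varepsilon$ and $\theta_k$, $k\ge3$, such that
$$\theta_k\,b\log\frac{b_k}b<u_--2\varepsilon,\qquad u_++2\varepsilon<\theta_k(1-b)\log\frac{1-b}{1-b_k}. \tag{13}$$
Put
$$\lambda=\frac{u_1}{u_1+|u_2|},\qquad \beta=\lambda(m_2-m_1)s,\qquad \alpha_k=\theta_k\beta,\qquad \xi=\frac{p_1m_1u_1}{p_2m_2|u_2|}.$$
The numbers $\beta$ and $\alpha_k$ are of order $s^2$, and $X(p)<0$ is equivalent to $\xi<1$. For a small constant $\xi_0>0$, let $\mathcal B$ be the set of beliefs with $p_1,p_2>0$, $\xi<1$, and
$$F_k(p):=\Big(\frac{p_k}{p_2}\Big)^{\alpha_k}\frac{\xi^\lambda}{1-\xi}\le\frac{\xi_0^\lambda}2,\qquad k=3,\dots,n.$$

With $x=x(p)$, define
$$g=D_2(x)-D_1(x)=(m_2-m_1)(a-x),$$
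$$G=\Big(\lambda+\frac\xi{1-\xi}\Big)\frac g\beta=\Big(\lambda+\frac\xi{1-\xi}\Big)\frac{a-x}{\lambda s}.$$
The first step is to show that, if $\xi_0$ and then $s$ are small enough,
$$u_--\varepsilon\le G\le u_++\varepsilon\quad\text{on }\mathcal B. \tag{14}$$

Suppose that $\xi\le\xi_0$. The weight of $u_1$ in the average in (12) is $O(\xi_0)$. So $(a-x)/s$ is within $O(\xi_0)+O(s)$ of $[u_-,u_+]$. Since $G=(1+O(\xi_0))(a-x)/s$, (14) follows.

Suppose instead that $\xi>\xi_0$. For $k\ge3$ and small $s$, the definition of $\mathcal B$ gives
$$p_k\le\big((1-\xi)/2\big)^{1/\alpha_k}\le s^2(1-\xi)^2.$$
Let $\tilde p$ be $p$ conditioned on $\{1,2\}$. The choice of $\lambda$ gives the identity
$$a-z(\tilde p)=\frac{s|u_2|(1-\xi)}{1+\xi|u_2|/u_1}=\frac{\lambda s|u_2|}{\lambda+\xi/(1-\xi)},$$
and this quantity is of order $s(1-\xi)$. Moreover,
$$|z(p)-z(\tilde p)|=O\big(s^3(1-\xi)^2\big),\qquad \operatorname{sd}_pD(x)\le|g|+O\big(s(1-\xi)\big).$$
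By (12), $|x-z(\tilde p)|=O(s^3)(|a-x|+1-\xi)$. It follows that $a-x=(1+O(s^2))(a-z(\tilde p))$. Thus $G=|u_2|+O(s^2)$, and (14) is proved.

By (14), on $\mathcal B$ both $g$ and $\xi g/(1-\xi)$ are positive and $O(s^2)$. By (12), $D_i(x)=b_i+O(s)$. A sale multiplies $p_k/p_2$, $\xi$ and $1-\xi$ respectively by
$$\frac{D_k(x)}{D_2(x)},\qquad 1-\frac g{D_2(x)},\qquad 1+\frac{\xi g}{(1-\xi)D_2(x)}.$$
It therefore multiplies $F_k$ by a factor whose logarithm is
$$\beta\Big[\theta_k\log\frac{b_k}b-\frac Gb+O(s)\Big].$$
A period without a sale multiplies the same three quantities by
$$\frac{1-D_k(x)}{1-D_2(x)},\qquad 1+\frac g{1-D_2(x)},\qquad 1-\frac{\xi g}{(1-\xi)(1-D_2(x))}.$$
It multiplies $F_k$ by a factor whose logarithm is
$$\beta\Big[-\theta_k\log\frac{1-b}{1-b_k}+\frac G{1-b}+O(s)\Big].$$
For small $s$ all six multipliers are positive, and by (13) and (14) both logarithms are negative. Hence both posteriors lie in $\mathcal B$.

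If $p_2\ge s$, then $(p_k/p_2)^{\alpha_k}\le s^{-\alpha_k}\le2$ for small $s$. If $p_1\le\gamma p_2$, then $\xi\le\gamma u_1/|u_2|$. For small $\gamma$, the priors in the statement therefore lie in $\mathcal B$, and $X(p^t)<0$ forever.

A limit with $p_1^\infty>0$ must then have $p_2^\infty>0$, and the only critical belief with both curves in its support is $p^*$. When $D_1$ is true, $p_1^\infty>0$ almost surely, so Lemma 2 gives $p^\infty=p^*$.

Finally, for fixed $s$ the $2n$ numbers $a,b,b_3,\dots,b_n,u_1,\dots,u_n$ are local coordinates on the space of families. They are recovered continuously from the intersection of the first two lines, the heights of the other lines at that price, and the monopoly prices. This proves the assertion of openness. ∎

It remains to compute the probability of incomplete learning. Suppose that Theorem 1 applies at a critical point with $I=\{1,2\}$ and $c_1>0>c_2$, so that $T=\{p^*\}$. Take a prior with $p_1>0$ and $X(p)<0$. Any limit other than $p^*$ that gives $D_1$ positive probability gives $D_2$ none, and so has $X(p^\infty)=c_1p_1^\infty$. The martingale property then yields
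$$p_1=p_1^*\Pr(p^\infty=p^*)+\frac1{c_1}\,\mathbb E\max\{X(p^\infty),0\}.$$
By Theorem 1(ii),
$$\frac{p_1}{p_1^*}-\frac{C\,h(p)}{c_1p_1^*}\ \le\ \Pr(p^\infty=p^*)\ \le\ \frac{p_1}{p_1^*}.$$

Conditioning on the true curve being $D_i$ multiplies this probability by $p_i^*/p_i$. In particular,
$$\Pr(p^\infty=p^*\mid D_2)\le\frac{p_1\,p_2^*}{p_2\,p_1^*}<1.$$
The first inequality is an equality when $h(p)=0$, which is McLennan's formula. It is also an equality in the setting of Theorem 2.

At the maximin point, Theorem 1(iii) makes this conditional probability positive, however the rest of the prior is distributed. When $D_2$ is true, $p_2^\infty>0$ almost surely, so the limiting price is $a$ only if $p^\infty=p^*$. Sellers who share this prior and face the same curve $D_2$ therefore settle at the maximin price with positive probability, and at some other price with positive probability.

## Appendix: Proof of Lemma 1

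Products of vectors are taken coordinatewise, and functions of beliefs are extended to $\mathbb R^n_+$ so as to be homogeneous of degree one. Let
$$\Phi(\mu)=\sum_i\mu_i\log\frac{\mu_i}{\sum_j\mu_j}.$$
Let $\mathcal W$ be the set of continuous functions $W$ on $\mathbb R^n_+$, homogeneous of degree one and twice continuously differentiable in the interior, such that both $W$ and $L\Phi-W$ are convex. For such a function and interior $\nu$,
$$0\le W''(\nu)[k,k]\le L\Phi''(\nu)[k,k]=L\min_{c\in\mathbb R}\sum_i\frac{(k_i-c\nu_i)^2}{\nu_i}. \tag{15}$$

Define
$$Q(\mu,y)=\sum_i\mu_iR_i(y)+\delta W(\mu D(y))+\delta W\big(\mu(1-D(y))\big),\qquad W^+(\mu)=\max_{y\ge0}Q(\mu,y).$$
The maximum may be taken over a compact interval, so $W^+$ is continuous, homogeneous and convex. The map $W\mapsto W^+$ is the Bellman operator, and its iterates starting from $0\in\mathcal W$ converge to $V$ uniformly on beliefs. The plan is to prove the assertions of the lemma for $Q$, to show that $W^+\in\mathcal W$, and to pass to the limit.

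Fix $W\in\mathcal W$ and an interior belief $p$. Write $E=E_p$ and $\|f\|=(Ef^2)^{1/2}$, and omit the argument $y$. On $Y$ the numbers $D_i$, $1-D_i$ and $P(1-P)$ are all at least $\tau$.

*Step 1: the value of an observation.* Convex homogeneous functions are subadditive. Applying this to $W$ and to $L\Phi-W$, and then using $\log u\le u-1$, gives for every $y\ge0$
$$\begin{aligned}0&\le W(pD)+W(p(1-D))-W(p)\\&\le L\,E\Big[D\log\frac DP+(1-D)\log\frac{1-D}{1-P}\Big]\le\frac{L\operatorname{Var}_pD}{P(1-P)}.\end{aligned} \tag{16}$$
If $P$ is $0$ or $1$, the gain is zero. Otherwise put $d_+=\max_iD_i-P\le1-P$ and $d_-=P-\min_iD_i\le P$. Since $\operatorname{Var}_pD\le d_+d_-$,
$$\frac{\operatorname{Var}_pD}{P(1-P)}\le\frac{d_+d_-}P+\frac{d_+d_-}{1-P}\le d_++d_-\le\bar d.$$

If $y$ is not interior to $Y$, (A1) and (A2) give $\pi(p,y)\le\pi(p,z(p))-mr^2$. Hence
$$Q(p,y)\le Q(p,z(p))-(mr^2-\delta L\bar d), \tag{17}$$
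and all maximizers are interior to $Y$.

*Step 2: the first derivative.* For $y\in Y$, put $g=\nabla W(q^S)-\nabla W(q^N)$. The two posteriors are joined by the segment
$$\nu(u)=p\big(1+u(D-P)\big),\qquad -\frac1{1-P}\le u\le\frac1P.$$
The parameter interval has length $1/(P(1-P))$. Checking the endpoints shows that $\nu_i(u)\ge p_i\tau/(P(1-P))$ along it. For any vector $f$, (15) and the Cauchy–Schwarz inequality for the form $W''$ give
$$\big|W''(\nu(u))[p(D-P),pf]\big|\le\frac{LP(1-P)}\tau\,\operatorname{sd}_p(D)\,\|f\|.$$
Integrating in $u$,
$$\delta\,|E[gf]|\le\Lambda\operatorname{sd}_p(D)\,\|f\|. \tag{18}$$
Since $\nabla W$ is homogeneous of degree zero, $Q_y=\pi_y+\delta E[gD']$. Therefore
$$|Q_y(p,y)-\pi_y(p,y)|\le\Lambda M_1\operatorname{sd}_pD(y). \tag{19}$$

*Step 3: the second derivative.* Take $f$ with $Ef=0$ and $w\in\mathbb R$. Let $\ddot Q$ be the second derivative at $u=0$ of $Q(p(1+uf),\,y+uw)$. Then
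$$\ddot Q=2wE[fR']+w^2ER''+\delta E\big[g(2wfD'+w^2D'')\big]+\delta\Sigma,$$
where
$$\Sigma=W''(pD)[k^S,k^S]+W''(p(1-D))[k^N,k^N],$$
$$k^S=p(fD+wD'),\qquad k^N=p\big(f(1-D)-wD'\big).$$
The first two terms of $\ddot Q$ sum to at most $\rho|w|\|f\|-2mw^2$. By (18), the third is at most $\Lambda M_1d|w|\|f\|+\frac12\Lambda M_2dw^2$.

To bound $\Sigma$, apply (15) to its two terms with $c=wED'/P$ and $c=-wED'/(1-P)$, respectively. With
$$A=D'-ED'-\frac{ED'}P(D-P),\qquad B=D'-ED'+\frac{ED'}{1-P}(D-P),$$
this gives
$$\begin{aligned}\frac\Sigma L&\le E\frac{(fD+wA)^2}D+E\frac{(f(1-D)-wB)^2}{1-D}\\&=\|f\|^2+2wE[f(A-B)]+w^2E\Big[\frac{A^2}D+\frac{B^2}{1-D}\Big].\end{aligned}$$
The term $D'-ED'$ cancels in $A-B$, so $\|A-B\|\le M_1d/(2\tau)$. Each of $\|A\|$ and $\|B\|$ is at most $\frac12(\omega+M_1d/\tau)$. Thus
$$\delta\Sigma\le\delta L\|f\|^2+\Lambda M_1d|w|\|f\|+\tfrac12\Lambda(\omega+M_1d/\tau)^2w^2.$$
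Collecting terms and using the definition of $\kappa$,
$$\ddot Q\le\delta L\|f\|^2+(\rho+2\Lambda M_1d)\,|w|\,\|f\|-\kappa w^2. \tag{20}$$

*Step 4: the maximizer.* Taking $f=0$ in (20) gives $Q_{yy}\le-\kappa$ on $Y$. By Step 1 there is a unique maximizer $x$, and $Q_y(p,x)=0$. For $y\in Y$,
$$\kappa(x-y)^2\le(x-y)Q_y(p,y),\qquad Q(p,x)-Q(p,y)\ge\tfrac\kappa2(x-y)^2.$$
Inequalities (i) and (ii) for this maximizer follow from (19), and (iii) follows from (16).

By (A1), $|\pi_y(p,x)|\ge2m\operatorname{dist}(x,Z)$. So (i) implies $4m\operatorname{dist}(x,Z)\le\Lambda M_1d(x)$, and (1) applies at $x$.

*Step 5: induction and the limit.* By the implicit function theorem the maximizer is continuously differentiable in interior $\mu$. The envelope formula $\nabla W^+(\mu)=\nabla_\mu Q(\mu,x)$ then shows that $W^+$ is twice continuously differentiable there. It also shows that $(W^+)''(p)[pf,pf]$ equals $\ddot Q$ at $y=x$, with $w$ the derivative of the maximizer in the direction $pf$. Maximizing (20) over $w$ and using (1),
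$$(W^+)''(p)[pf,pf]\le\Big[\delta L+\frac{(\rho(x)+2\Lambda M_1d(x))^2}{4\kappa}\Big]\|f\|^2\le L\|f\|^2=L\Phi''(p)[pf,pf].$$
By homogeneity both Hessians annihilate $p$, so the comparison holds in every direction. Hence $L\Phi-W^+$ is convex in the interior, and by continuity on all of $\mathbb R^n_+$. Thus $W^+\in\mathcal W$.

Steps 1–4 therefore apply at every stage of value iteration. The maximands converge uniformly to the maximand in the equation for $V$. The bound (17) and concavity with modulus $\kappa$ on $Y$ pass to the limit, and they extend to boundary beliefs by continuity. So the optimal price is unique and interior to $Y$ at every belief, and it is continuous by the maximum theorem. At interior beliefs it is the limit of the maximizers of the iterates, so it satisfies (i)–(iii). By continuity these inequalities hold at all beliefs. ∎
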